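\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decentralized Optimization When Only the Sum Is Smooth:\\ Tight Bounds and the Need for Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ functions on $\RR^d$ over a time-varying network with mixing time $\chi$. The average is smooth and strongly convex with condition number $\kappa$. The summands are only differentiable, and their gradients stay within a bounded distance of the gradient of the average. Let $N_\eps=\sqrt\kappa\log(1/\eps)$. For large $n$ and $d$, we prove that every deterministic gradient method needs either $\Omega(dN_\eps)$ gradients per node or $\Omega(N_\eps\chi\log n)$ communication rounds, and that both alternatives are attained. Thus a deterministic method whose cost does not grow with the size of the network needs $d$ times more gradients than centralized accelerated descent. The proof uses the Borsuk--Ulam theorem. One random number per iteration removes the factor $d$, and the optimal number of rounds is then $\Theta(N_\eps\chi\log\min\{n,d\})$. For convex summands neither $n$ nor $d$ enters the complexity. The lower bounds allow messages of any length and make no linear span assumption.
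\end{abstract}

\section{Introduction}

The study of optimization by networks of agents has a long history \cite{BT}, and its complexity theory is well developed when every local function is smooth and strongly convex. Optimal methods for fixed graphs were found in \cite{Scaman}. For time-varying graphs, geometric convergence was proved in \cite{NOS} and optimal rates in \cite{Kovalev}. These methods are deterministic, their iteration counts do not involve the dimension, and the network enters the rates only through its mixing time.

Rogozin and Gasnikov \cite{RG} proposed to put the assumptions on the sum instead. They ask that the sum be smooth and strongly convex and that the summands be differentiable, and they run a gradient method with an inner consensus loop. The resulting rate depends on the condition number of the sum. Accelerated versions followed \cite{Rogozin21,Ye}, and the method of \cite{Ye} also allows nonconvex summands. All these bounds, including those of \cite{RG}, still contain the logarithm of the largest local smoothness constant $L_{\max}$. They say nothing when no bound on $L_{\max}$ is available. Since the dependence is so weak, one may expect that local regularity is a technical convenience.

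In this paper we show that it is not, and we determine the complexity without it. We only require that local gradients stay within a fixed distance of the global gradient, a uniform version of the usual bounded heterogeneity condition \cite{Lian}. Our main result concerns deterministic methods whose number of rounds does not grow with the number of nodes. Their gradient complexity is $\Theta(d\sqrt\kappa\log(1/\eps))$ per node, however large that number of rounds is. Randomized methods need only $O(\sqrt\kappa\log(1/\eps))$ gradients per node, but their round complexity must contain the factor $\log\min\{n,d\}$. Both effects vanish for convex summands.

The closest earlier lower bounds are the diameter bound of \cite{Scaman} and the bound of Yarmoshik and Klimenko \cite{YK} for nonuniform summands. Both are stated in terms of the global condition number. We claim no novelty for the fact that unrestricted summands can cost a factor $\log n$: one can put the whole objective on two distant nodes of an expander. That makes the heterogeneity grow with $n$, whereas in our instances it is bounded. A gap between deterministic and randomized methods is known for finite sums \cite{WS}, but there deterministic methods still attain the centralized number of gradients per summand. We know of no earlier result in which decentralization multiplies this number by the dimension.

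Several of our tools are borrowed. The hard function is Nesterov's chain \cite{Nesterov} with the flat zones of \cite{WS}. The hard network places the rotating stars of \cite{Kovalev} along an expander, and we do not regard it as new (see \cite{YK}). Topological obstructions to agreement appear in distributed computing \cite{HS} and in replicable learning \cite{Dixon,Chase}. Rounding with shared randomness is a standard way to obtain agreement \cite{ILPS}. The tags in our randomized lower bound are inspired by fingerprinting attacks \cite{HU}.

Section \ref{sec:idea} explains the obstacle informally, and Section \ref{sec:prelim} fixes the model. Section \ref{sec:main} presents the algorithm and the lower bounds. The proofs are in the appendices.

\section{Agreeing on a Query Point}\label{sec:idea}

Our problem is
\begin{equation}\label{eq:problem}
f(x)=\frac1n\sum_{i=1}^n f_i(x)\longrightarrow\min_{x\in\RR^d},
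\end{equation}
where node $i$ can evaluate $\nabla f_i$. Suppose that a consensus loop has brought the local iterates $x_i$ close to their mean $\bar x$. The projected method of \cite{RG} then relies on
\[
\frac1n\sum_{i=1}^n\nabla f_i(x_i)\approx\nabla f(\bar x).
\]
If only $f$ is smooth, this may fail however close the points are. The differences $\nabla f_i-\nabla f$ are guaranteed to cancel only when they are evaluated at exactly the same point.

The nodes can try to agree by rounding their iterates to a grid. This fails when $\bar x$ is near the boundary of a cell. There are three remedies: choose the rounding threshold at random, query all $d+1$ vertices of a surrounding simplex, or wait until one point has been sent through the whole network.

We prove that a deterministic method cannot substantially improve on the last two. In a short time, one node influences only a small fraction of a large network. An adversary can therefore turn a hidden direction of $f$ while changing the data of only a few nodes at once. The fraction of nodes that query any given point then varies almost continuously with this direction. If each node makes fewer than $cd$ queries, the Borsuk--Ulam theorem gives a direction orthogonal to all points that many nodes query. At all other points the adversary may return false gradients, because the remaining nodes can compensate for them.

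\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Function Class}

\begin{assum}\label{as:f}
The function $f$ is $L$-smooth and $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\le R$. Every $f_i$ is differentiable, and $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.
\end{assum}

Throughout, $\kappa=L/\mu\ge2$, $\zeta\ge LR$ and $0<\eps\le R/\kappa$. We put
\[
N_\eps=\sqrt\kappa\,\ln(R/\eps).
\]

\subsection{Mixing Matrix}

The network is a sequence of graphs $\mathcal G_k$ on the $n$ nodes. We use the mixing condition of \cite{NOS,RG}.

\begin{assum}\label{as:W}
There are matrices $W(k)$, an integer $B\ge1$ and a number $\delta\in[1/2,1)$ with the following properties.
\begin{enumerate}
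\item If $i\ne j$ and $\mathcal G_k$ has no edge from $j$ to $i$, then $W_{ij}(k)=0$.
\item $W(k)\one=\one$ and $\one^\top W(k)=\one^\top$.
\item $\|W(k+B-1)\cdots W(k)-\frac1n\one\one^\top\|\le\delta$ for every $k$.
\end{enumerate}
\end{assum}

The mixing time is $\chi=B/\ln(1/\delta)\ge B$. For $X=[x_1,\dots,x_n]$ let $|X|_\perp^2=\frac1n\sum_i\|x_i-\bar x\|^2$. A consensus round replaces $x_i$ by $\sum_jW_{ij}(k)x_j$. It preserves the mean, and $B$ consecutive rounds multiply $|X|_\perp$ by at most $\delta$. Hence $|X|_\perp$ can be reduced by a factor $\rho<1$ in at most $\chi(1+\ln(1/\rho))$ rounds. We call this operation $\mathrm{Consensus}_\rho$.

\subsection{Decentralized Methods}

\begin{defn}
A $(T,Q)$-method performs $T$ communication rounds. In round $k$ every node may send its entire state along the edges of $\mathcal G_k$. Before, between and after the rounds, node $i$ may evaluate $\nabla f_i$ at adaptively chosen points. It makes at most $Q$ queries in total, whatever answers it receives, and finally outputs a point $x_i$. All decisions are arbitrary Borel functions of the node's state. Nodes know their indices, all parameters and the whole graph sequence. In a randomized method they also share a random string. The method \emph{succeeds} if, on every instance satisfying Assumption \ref{as:f},
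\[
\frac1n\sum_{i=1}^n\|x_i-x^*\|^2\le\eps^2\quad\text{with probability at least }2/3.
\]
\end{defn}

\section{Complexity under Assumptions on the Sum}\label{sec:main}

\subsection{Choosing Query Points}

For a grid step $h>0$ and $\sigma\in[0,1)$, define coordinatewise
\begin{equation}\label{eq:round}
[x]_\sigma=h\lfloor x/h+\sigma\one\rfloor .
\end{equation}
Then $\|[x]_\sigma-x\|\le h\sqrt d$. As $\sigma$ increases, each coordinate jumps at most once, so $[x]_\sigma$ takes at most $d+1$ values. They are vertices of a simplex of the Kuhn triangulation. We consider four rules by which node $i$ computes a vector $g_i$ from the iterates $x_1,\dots,x_n$. Each rule comes with a parameter $M$.

\begin{itemize}
\item \emph{Random rounding} ($M=d$). Set $g_i=\nabla f_i([x_i]_\sigma)$, where $\sigma$ is a fresh uniform random number common to all nodes.
\item \emph{Interpolation} ($M=d$). Set $g_i=\int_0^1\nabla f_i([x_i]_\sigma)\,d\sigma$. This takes at most $d+1$ queries.
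\item \emph{Flooding} ($M=n$). The nodes forward the lexicographically largest iterate they have seen until all of them hold the same point $z$. Set $g_i=\nabla f_i(z)$.
\item \emph{Plain gradient} ($M=1$), for convex $f_i$ only. Set $g_i=\nabla f_i(x_i)$.
\end{itemize}

\subsection{Accelerated Projected Gradient Descent}

We insert these rules into the accelerated scheme proposed in \cite[Algorithm 3]{RG}. The parameters are
\[
\Delta=\frac{\mu\eps}{36\sqrt\kappa},\quad h=\frac{\Delta}{4L\sqrt d},\quad s=\frac{\Delta^2}{32L\zeta M},\quad \rho=\frac{sL}{12\zeta},\quad N=\Big\lceil2\sqrt\kappa\ln\frac{9\sqrt{2\kappa}R}{\eps}\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{Accelerated projected GD with a query rule}\label{alg}
\begin{algorithmic}[1]
\STATE $X_0=Y_0=0$
\FOR{$k=0,\dots,N-1$}
\STATE Compute $g_1,\dots,g_n$ from $X_k$ by the chosen rule.
\STATE $Y_{k+1}=\mathrm{Consensus}_\rho\big(X_k-\frac1L[g_1,\dots,g_n]\big)$
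\STATE $X_{k+1}=Y_{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(Y_{k+1}-Y_k)$
\ENDFOR
\STATE Output $Y_N$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:upper}
Under Assumption \ref{as:W}, Algorithm \ref{alg} succeeds with each of the first three rules. With the plain gradient it succeeds on all instances with convex summands. It uses
\[
T=O\Big(N_\eps\,\chi\,\ln\frac{M\zeta}{\mu\eps}\Big)
\]
rounds. The number of queries per node is $O(dN_\eps)$ for interpolation and $O(N_\eps)$ for the other rules. If $n\ge64\zeta^2/\Delta^2$, random rounding also succeeds when the nodes draw $\sigma$ independently.
\end{thm}

The proof is in Appendix \ref{ap:upper}.

\subsection{Lower Bounds}

The lower bounds hold in the regime
\begin{equation}\label{eq:regime}
\kappa\ge\kappa_0,\qquad p:=\min\{n,d\}\ge(\chi R/\eps)^{400},
\end{equation}
where $\kappa_0$ is a large absolute constant. We have not optimized the exponent. Lemma \ref{lem:net} constructs a sequence $\mathcal N(n,B,\delta)$ of undirected graphs that satisfies Assumption \ref{as:W} with symmetric nonnegative matrices. The first bound covers randomized methods, even those with a huge query budget.

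\begin{thm}\label{th:rand}
Assume \eqref{eq:regime} and $n,Q\le e^{\sqrt d}$. Every randomized $(T,Q)$-method that succeeds on $\mathcal N(n,B,\delta)$ satisfies
\[
T\ge c\,N_\eps\,\chi\,\ln\min\{n,d\}.
\]
\end{thm}

The second bound is our main result.

\begin{thm}\label{th:det}
Assume \eqref{eq:regime}. Every deterministic $(T,Q)$-method that succeeds on $\mathcal N(n,B,\delta)$ satisfies
\[
Q\ge c\,d\,N_\eps\qquad\text{or}\qquad T\ge c\,N_\eps\,\chi\,\ln n .
\]
\end{thm}

Both theorems hold already for $\zeta=LR$ and infinitely differentiable summands. They are proved in Appendices \ref{ap:rand} and \ref{ap:det}, using the constructions of Appendix \ref{ap:hard}.

\subsection{Overall Complexity}

If $\zeta=LR$ and \eqref{eq:regime} holds, the logarithm in Theorem \ref{th:upper} is $O(\ln M)$ for $M\in\{n,d\}$ and $O(\ln(R/\eps))$ for $M=1$. The three theorems therefore give the following.

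\begin{thm}\label{th:all}
Let $\zeta=LR$ and assume \eqref{eq:regime}. In the worst case over networks satisfying Assumption \ref{as:W}, the following statements hold.
\begin{enumerate}
\item Fix all parameters except $n$, and let $n\to\infty$. Among deterministic methods with $T=o(\ln n)$, the optimal number of gradients per node is $\Theta(dN_\eps)$. It is attained with $T=O(N_\eps\chi\ln d)$. A randomized method with this number of rounds needs only $O(N_\eps)$ gradients per node.
\item For deterministic methods with a budget $CN_\eps\le Q\le cdN_\eps$, the optimal number of rounds is $\Theta(N_\eps\chi\ln n)$.
\item For randomized methods with a budget $CN_\eps\le Q\le e^{\sqrt d}$, and for $n\le e^{\sqrt d}$, the optimal number of rounds is $\Theta(N_\eps\chi\ln\min\{n,d\})$.
\item For convex summands, $O(N_\eps)$ gradients per node and $O(N_\eps\chi\ln(R/\eps))$ rounds suffice deterministically.
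\end{enumerate}
\end{thm}

\begin{rem}
Our hard instances have a finite but very large $L_{\max}$, so they do not contradict the bounds of \cite{RG,Ye}. They show that $\log L_{\max}$ in these bounds cannot be replaced by any function of $L,\mu,R,\zeta,\eps$ and $\chi$. They also show that the two factors $\log(1/\eps)$ in the bound of \cite{RG} are unavoidable under Assumption \ref{as:f} in the regime of Theorem \ref{th:rand}, since $\ln p\ge\ln(R/\eps)$.
\end{rem}

\section{Conclusions and Future Work}

When only the sum is smooth, approximate consensus no longer suffices to approximate a centralized gradient method. The nodes also have to agree on where to query. A deterministic method pays for this agreement with a factor $d$ in gradients or a factor $\log n$ in rounds. A randomized method pays a factor $\log\min\{n,d\}$ in rounds. In each case the accelerated projected method is optimal up to a constant once its query rule is changed.

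Some questions remain open. Theorem \ref{th:det} is proved for a gradient oracle, and its adversary does not handle queries for function values. We have not proved a matching lower bound for convex summands, and we have not treated heterogeneity much smaller than $LR$.

\appendix

\section{Proof of Theorem \ref{th:upper}}\label{ap:upper}

\begin{prop}[{\cite[Proposition 4]{SLB}}]\label{prop:slb}
Let $f$ be $L$-smooth and $\mu$-strongly convex, $\alpha=\kappa^{-1/2}$ and $x_0=y_0$. Let
\[
y_{k+1}=x_k-\tfrac1L(\nabla f(x_k)+e_k),\qquad x_{k+1}=y_{k+1}+\tfrac{1-\alpha}{1+\alpha}(y_{k+1}-y_k).
\]
Then, for arbitrary errors $e_k$,
\[
\sqrt{f(y_N)-f(x^*)}\le(1-\alpha)^{N/2}\sqrt{2(f(y_0)-f(x^*))}+\sqrt{2/\mu}\sum_{k<N}(1-\alpha)^{(N-1-k)/2}\|e_k\|.
\]
\end{prop}

\begin{lem}\label{lem:err}
Let $|X|_\perp\le s$ and $e=\frac1n\sum_ig_i-\nabla f(\bar x)$. In every case covered by Theorem \ref{th:upper}, $\EE\|e\|\le\Delta$.
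\end{lem}

\begin{proof}
Note that $\Delta\le\zeta$, so $Ls\le\Delta/(32M)$.

\emph{Random rounding.} Put $u_i=\nabla f_i-\nabla f$, $z_i=[x_i]_\sigma$ and $z=[\bar x]_\sigma$. Since $\sum_iu_i(z)=0$,
\[
e=\frac1n\sum_i\big(\nabla f(z_i)-\nabla f(\bar x)\big)+\frac1n\sum_i\big(u_i(z_i)-u_i(z)\big).
\]
A union bound over the coordinates gives $\Pr(z_i\ne z)\le\|x_i-\bar x\|_1/h\le\sqrt d\,\|x_i-\bar x\|/h$. Therefore
\[
\EE\|e\|\le L(s+h\sqrt d)+2\zeta\sqrt d\,s/h\le\tfrac34\Delta .
\]

\emph{Interpolation.} The error is the expectation of the previous one, so its norm is at most $\frac34\Delta$.

\emph{Independent rounding.} The expected error is the interpolation error. The $g_i$ are independent, and each is within $2\zeta$ of $\nabla f(x_i)$. Their fluctuations add at most $2\zeta/\sqrt n\le\Delta/4$ to $\EE\|e\|$.

\emph{Flooding.} Here $\|e\|=\|\nabla f(z)-\nabla f(\bar x)\|\le L\sqrt n\,s\le\Delta$.

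\emph{Plain gradient.} We use the inexact oracle argument of \cite{DGN}. Writing $f_i=f+(f_i-f)$, we get
\[
f_i(\bar x)-f_i(x_i)-\ip{g_i}{\bar x-x_i}\le\tfrac L2\|\bar x-x_i\|^2+2\zeta\|\bar x-x_i\|.
\]
Convexity of the $f_i$ now gives $f(y)\ge f(\bar x)+\ip{\nabla f(\bar x)+e}{y-\bar x}-Ls^2/2-2\zeta s$ for all $y$. Take $y=\bar x+e/L$ and use the smoothness of $f$. This yields $\|e\|^2\le L^2s^2+4L\zeta s\le\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We first show by induction that $|X_k|_\perp\le s$ and $|Y_k|_\perp\le s/3$. For every rule, $|[g_1,\dots,g_n]|_\perp\le\zeta+L(s+h\sqrt d)$. Hence
\[
|Y_{k+1}|_\perp\le\rho\,(2s+\zeta/L+h\sqrt d)\le4\rho\zeta/L=s/3,\qquad |X_{k+1}|_\perp\le2|Y_{k+1}|_\perp+|Y_k|_\perp\le s.
\]
The means of $X_k$ and $Y_k$ follow the recursion of Proposition \ref{prop:slb}. By Lemma \ref{lem:err} and strong convexity,
\[
\EE\|\bar y_N-x^*\|\le\sqrt{2\kappa}\,R\,e^{-N/(2\sqrt\kappa)}+4\sqrt\kappa\,\Delta/\mu\le2\eps/9 .
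\]
Since $|Y_N|_\perp\le\eps/9$, the root mean square error has expectation at most $\eps/3$. Markov's inequality proves success.

We have $N=O(N_\eps)$, and each consensus call takes $O(\chi\ln(M\zeta/(\mu\eps)))$ rounds. For flooding, take the least $j$ with $\delta^j<1/n$. A product of $jB$ consecutive mixing matrices is within $\delta^j$ of $\frac1n\one\one^\top$, so all its entries are nonzero. Thus every node reaches every other node within $jB\le\chi(1+\ln n)$ rounds.
\end{proof}

\section{Hard Networks and Hard Functions}\label{ap:hard}

Fix an interval of rounds. Node $i$ \emph{reaches} node $j$ if some walk leads from $i$ to $j$ and, in each round, either waits or follows an edge of the current graph. The interval has \emph{spread} at most $m$ if every node reaches at most $m$ nodes and is reached by at most $m$ nodes.

\begin{lem}\label{lem:net}
For $n\ge8\chi$ there is a sequence $\mathcal N(n,B,\delta)$ of undirected graphs that satisfies Assumption \ref{as:W} with symmetric nonnegative matrices, and in which any $\tau$ consecutive rounds have spread at most $C\chi e^{C\tau/\chi}$.
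\end{lem}

\begin{proof}
Let $\ell$ be an integer with $1\le\ell\le2\chi$. Divide the nodes into $\lfloor n/(2\ell)\rfloor$ clusters. Each has $\ell$ \emph{relays} and between $\ell$ and $3\ell$ \emph{terminals}. Fix a graph on the clusters with degrees at most $D$ and Laplacian spectral gap at least $\lambda_0$, where $D$ and $\lambda_0>0$ are absolute constants \cite{Alon}.

Every $B$-th round is \emph{active}. The other rounds have no edges and use $W=I$. In the $k$-th active round, the \emph{hub} of a cluster is its relay number $k\bmod\ell$. It is joined to all other nodes of its cluster and to all terminals of adjacent clusters. There are no other edges.

\emph{Mixing.} Let $x\in\RR^n$ and let $\mathcal E$ be the sum of $(x_i-x_j)^2$ over the edges of an active round. Let $b_a$ be the value at the hub of cluster $a$, and let $\bar b$ be the mean of these values. Then $\sum_a\sum_{i\in a}(x_i-b_a)^2\le\mathcal E$. For adjacent clusters $a,a'$,
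\[
\ell(b_a-b_{a'})^2\le2\sum_{i\text{ terminal of }a}\big[(x_i-b_a)^2+(x_i-b_{a'})^2\big].
\]
Summing over adjacent pairs gives $\ell\lambda_0\sum_a(b_a-\bar b)^2\le2D\mathcal E$. Hence $\sum_i(x_i-\bar b)^2\le(2+16D/\lambda_0)\mathcal E$. All degrees are at most $4(D+1)\ell$. So if $\mathcal L$ is the Laplacian, the matrix $W=I-\mathcal L/(8(D+1)\ell)$ is nonnegative and satisfies $\|W-\frac1n\one\one^\top\|\le1-c_0/\ell$ for an absolute constant $c_0\in(0,1)$.

\emph{Spread.} A walk that leaves a terminal arrives at a current hub. A relay other than the hub is adjacent only to its own hub. By induction, in each of the next $\ell-1$ active rounds the walk starts at a relay that has served as hub since the walk entered, and this relay is not the current hub. So the walk cannot return to a terminal during these rounds. It changes cluster only when it moves between a terminal and a relay. In $\tau'$ active rounds it therefore changes cluster at most $2\tau'/\ell+3$ times. The spread is at most $4\ell(D+1)^{2\tau'/\ell+3}$, where $\tau'\le\tau/B+1$.

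If $1-\delta\le c_0$, take $\ell=\lfloor c_0/(1-\delta)\rfloor$. Then $c_0\chi/(2B)\le\ell\le2\chi$, and both claims follow. Otherwise $\chi\le B/c_0$. In that case take $\ell=1$ and replace $W$ by $W^j$, where $j$ is a constant with $(1-c_0)^j\le1/2$. The support of $W^j$ is a graph of bounded degree, and both claims follow again.
\end{proof}

Under \eqref{eq:regime}, the number $p$ exceeds any given absolute constant once $\kappa_0$ is large. We use this without further comment. In particular, for every $m\ge p^{1/10}$ there is an integer
\begin{equation}\label{eq:tau}
\tau(m)\ge c\chi\ln m
\end{equation}
such that any $\tau(m)$ consecutive rounds have spread at most $m$.

We turn to the functions. Their parameters $r$, $\gamma>0$ and $\nu\in(0,1]$ are fixed below. Let $\phi$ be a $C^\infty$ even function with $\phi=0$ on $[-\gamma,\gamma]$, $0\le\phi''\le1$, and $\phi''=1$ outside $[-2\gamma,2\gamma]$. Then $0\le\phi(y)\le y^2/2$ and $|\phi'(y)-y|\le2\gamma$. Fix a $C^\infty$ convex function $P$ with $P(y)=0$ for $y\le0$ and $P(y)=y-1$ for $y\ge2$.

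Call a $C^\infty$ map $a=(a_0,\dots,a_r):\RR^d\to\RR^{r+1}$ \emph{admissible} if it is $5$-Lipschitz and $\|a(0)\|\le1$. Define
\[
\Phi_a(x)=\sum_{t=0}^r\phi(a_t(x)),\qquad H_a(x)=\Phi_a(x)+P\big(28(\|x\|^2-4)-\Phi_a(x)\big)+\frac\nu2\|x\|^2 .
\]

\begin{lem}\label{lem:cap}
There is an absolute constant $G\ge1$ such that the following hold for all admissible $a,a'$.
\begin{enumerate}
\item For $\|x\|<2$, $H_a(x)=\Phi_a(x)+\frac\nu2\|x\|^2$. Near every $x$ with $\|x\|\ge3$, $H_a=H_{a'}$.
\item $\|\nabla H_a-\nabla H_{a'}\|\le G$ and $\|\nabla^2H_a\|\le\|\nabla^2\Phi_a\|+G$ everywhere.
\item If $a$ is affine, then $\nu I\preceq\nabla^2H_a\preceq GI$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $0\le\Phi_a(x)\le\frac12(1+5\|x\|)^2\le13(1+\|x\|^2)$. So the argument of $P$ is negative for $\|x\|<2$ and at least $10$ for $\|x\|\ge3$. This proves the first claim. With $b=56x-\nabla\Phi_a$,
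\[
\nabla H_a=\nabla\Phi_a+P'b+\nu x,\qquad \nabla^2H_a=(1-P')\nabla^2\Phi_a+(56P'+\nu)I+P''bb^\top .
\]
Here $0\le P'\le1$ and $0\le P''\le C$. For $\|x\|\le3$ we have $\|\nabla\Phi_a\|\le80$. For $\|x\|\ge3$ we have $P'=1$ and $P''=0$. If $a$ is affine, then $0\preceq\nabla^2\Phi_a\preceq25I$. The other two claims follow.
\end{proof}

It suffices to prove the lower bounds for $\zeta=LR$. After rescaling the variable and the functions, we may assume
\[
R=1,\qquad L=\zeta=16G,\qquad \mu=\nu/2,\quad\text{where }\nu=32G/\kappa\le1 .
\]
Define $\theta>0$ by $2\cosh\theta=2+\nu$. Then $\kappa^{-1/2}\le\theta\le\sqrt\nu$. Set
\[
r=\Big\lfloor\frac{\ln(1/\eps)}{8\theta}\Big\rfloor-1,\qquad\gamma=\eps^4,\qquad y_t^\circ=\sqrt\theta\,\frac{\sinh((r+1-t)\theta)}{\sinh((r+1)\theta)}\quad(0\le t\le r+1).
\]
Since $\eps\le1/\kappa\le1/\kappa_0$, we have
\begin{equation}\label{eq:sizes}
\max\{64,cN_\eps\}\le r\le1/\eps\le p^{1/400},\qquad\gamma\ge p^{-1/100},\qquad\nu\ge2\eps .
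\end{equation}
Moreover $y^\circ_t\le\sqrt\theta e^{-t\theta}$ and $y_r^\circ\ge2\theta^{3/2}e^{-(r+1)\theta}\ge2\eps^{7/8}$. Thus
\begin{equation}\label{eq:chain}
(2+\nu)y^\circ_t=y^\circ_{t-1}+y^\circ_{t+1}\quad(1\le t\le r),\qquad\sum_{t=1}^r(y_t^\circ)^2\le\frac12,\qquad y_r^\circ\ge8\eps .
\end{equation}

A \emph{frame} is a matrix $A=[w_1,\dots,w_r]\in\RR^{d\times r}$ with $\|A\|\le2$. It defines coordinates $y_t(x)=\ip{w_t}{x}$ for $1\le t\le r$, and we put $y_0=\sqrt\theta$ and $y_{r+1}=0$. The affine map $a_t=y_t-y_{t+1}$ is admissible. We write $H[A]$ for the corresponding function $H_a$. We write $A^t$ for the frame obtained from $A$ by replacing the columns after the $t$-th by zero.

\begin{lem}\label{lem:min}
Let $A_i=[w_{1,i},\dots,w_{r,i}]$, $1\le i\le n$, be frames, and let $\bar H=\frac1n\sum_iH[A_i]$. Let $v_1,\dots,v_r\in\RR^d$ and $x^\circ=\sum_{t=1}^ry_t^\circ v_t$. Suppose that $\|x^\circ\|\le0.8$ and that, for all $t$ and $i$,
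\[
|\ip{w_{t,i}}{x^\circ}-y_t^\circ|\le\gamma,\qquad\Big\|\frac1n\sum_jw_{t,j}-v_t\Big\|\le\gamma .
\]
If $f$ is $\nu/2$-strongly convex and $\|\nabla f(x^\circ)-\nabla\bar H(x^\circ)\|\le\gamma$, then its minimizer satisfies $\|x^*-x^\circ\|\le\eps$ and $\|x^*\|\le1$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:cap},
\[
\nabla H[A_i](x^\circ)=\nu x^\circ+\sum_{t=1}^r\big[\phi'(y_t-y_{t+1})-\phi'(y_{t-1}-y_t)\big]w_{t,i}.
\]
By \eqref{eq:chain}, the bracket is within $8\gamma$ of $-\nu y_t^\circ$. Averaging over $i$ gives $\|\nabla\bar H(x^\circ)\|\le17r\gamma$. Hence $\|x^*-x^\circ\|\le36r\gamma/\nu\le18\eps^2\le\eps$.
\end{proof}

The root mean square error of the outputs is at least $\|\bar x-x^*\|$, where $\bar x$ is their mean. In both lower bounds we show that $\|\bar x-x^*\|>\eps$.

\section{Proof of Theorem \ref{th:rand}}\label{ap:rand}

Put $m=p^{1/10}$, $\tau=\tau(m)$ and $\eta=\gamma/(8mr)$. By \eqref{eq:sizes}, $\eta\ge p^{-1/8}$. By \eqref{eq:tau} and \eqref{eq:sizes}, it is enough to rule out methods with $T=(r-1)\tau$.

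For $1\le t\le r-1$, \emph{stage} $t$ consists of the rounds $(t-1)\tau+1,\dots,t\tau$ and the queries made just before each of them. Queries made after the last round belong to stage $r-1$. Let $I_t(j)$ be the set of nodes that reach $j$ during stage $t$.

Draw independent vectors $v_t$ and $u_{t,i}$ from $N(0,I/d)$, for $1\le t\le r$ and $1\le i\le n$. We call $t$ their \emph{level}. Node $j$ sees $v_t$ only together with its own tag $u_{t,j}$. Define
\[
w_{t,j}=v_t+u_{t,j},\qquad A_j=[w_{1,j},\dots,w_{r,j}],
\]
and, for $t\le r-1$,
\[
b_{t,j}=u_{t,j}+\sum_{i\in I_t(j)}u_{t,i},\qquad g_{t,j}=w_{t,j}-b_{t,j}=v_t-\sum_{i\in I_t(j)}u_{t,i}.
\]
The vector $g_{t,j}$ is uncorrelated with $w_{t,i}$ for every $i\in I_t(j)$. All these vectors are jointly Gaussian, so
\begin{equation}\label{eq:indep}
g_{t,j}\text{ is independent of }(w_{t,i})_{i\in I_t(j)}.
\end{equation}

Choose $C^\infty$ functions $\xi$ and $\psi$ as follows.
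\begin{itemize}
\item $\xi(y)=y$ for $|y|\le\eta$, with $|\xi|\le2\eta$, $0\le\xi'\le1$ and $|\xi''|\le C/\eta$.
\item $\psi(y)=0$ for $|y|\le\gamma/4$ and $\psi(y)=1$ for $|y|\ge\gamma/2$, with $0\le\psi\le1$, $|\psi'|\le8/\gamma$ and $|\psi''|\le C/\gamma^2$.
\end{itemize}
Node $j$ receives $f_j=H_a$. In the coordinates $y_t$ given by $A_j$, the map $a$ is defined by $a_0=y_0-y_1$, $a_r=y_r$ and
\begin{equation}\label{eq:mask}
a_t(x)=y_t-y_{t+1}+\psi(\ip{b_{t,j}}{x})\,\xi(y_{t+1}),\qquad1\le t\le r-1 .
\end{equation}
The last term hides the next direction whenever the query is correlated with the tags of nearby nodes.

\begin{lem}\label{lem:valid}
With probability at least $0.95$, the $A_j$ are frames, the maps \eqref{eq:mask} are admissible and Assumption \ref{as:f} holds. On the same event $\|v_r\|\le2$, $\|x^*-x^\circ\|\le\eps$ and $\ip{v_r}{x^\circ}\ge7\eps$, where $x^\circ=\sum_ty^\circ_tv_t$.
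\end{lem}

\begin{proof}
With probability at least $0.95$, the following three statements hold.
\begin{enumerate}
\item[(i)] For every $j$, each entry of the Gram matrix of $v_1,\dots,v_r,u_{1,j},\dots,u_{r,j}$ is within $d^{-1/8}$ of the corresponding entry of the identity.
\item[(ii)] $\|\frac1n\sum_iu_{t,i}\|\le\gamma$ for every $t$.
\item[(iii)] $\|[u_{t,1},\dots,u_{t,n}]\|^2\le16n/p$ for every $t$.
\end{enumerate}
Indeed, (i) fails with probability at most $8nr^2e^{-cd^{3/4}}$ by Bernstein's inequality. Statement (ii) fails with probability at most $r/(n\gamma^2)$ by Markov's inequality. For (iii), the norm of a standard Gaussian $d\times n$ matrix exceeds $\sqrt n+\sqrt d+y$ with probability at most $2e^{-cy^2}$ \cite{Vershynin}; take $y=\sqrt n+\sqrt d$.

By (i), $\|A_j\|^2\le2+4rd^{-1/8}\le4$ and $\|b_{t,j}\|\le4m$. The Jacobian of \eqref{eq:mask} is a sum of two matrices. The first is a bidiagonal matrix with entries in $[-1,1]$ multiplied by $A_j^\top$, so its norm is at most $4$. The second has rows $\psi'\xi\,b_{t,j}^\top$ of norm at most $8/r$, so its norm is at most $8/\sqrt r\le1$. Thus the maps are admissible, and $\|\nabla f_j-\nabla f\|\le G$ by Lemma \ref{lem:cap}.

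Next we compare $f$ with $\bar H=\frac1n\sum_jH[A_j]$. They coincide near every $x$ with $\|x\|\ge3$, so let $\|x\|\le3$. Call $j$ \emph{triggered} if $|\ip{b_{t,j}}{x}|\ge\gamma/4$ for some $t$. If $j$ is not triggered, then $f_j=H[A_j]$ near $x$. The incidence matrix of the sets $I_t(j)$ has row and column sums at most $m$, hence norm at most $m$. By (iii),
\[
\sum_j\ip{b_{t,j}}{x}^2\le144(m+1)^2n/p .
\]
So the fraction of triggered nodes is at most $Crm^2/(\gamma^2p)\le p^{-3/4}$.

We have $\|\nabla^2a_t\|\le C(\eta m^2/\gamma^2+m/\gamma+1/\eta)\le C/\eta$. By Lemma \ref{lem:cap}, $\|\nabla^2f_j(x)-\nabla^2H[A_j](x)\|\le Cr/\eta\le p^{1/4}$. Averaging over $j$, we obtain everywhere
\[
\|\nabla^2f-\nabla^2\bar H\|\le p^{-1/2}\le\nu/2,\qquad\|\nabla f-\nabla\bar H\|\le Gp^{-3/4}\le\gamma .
\]
Thus $f$ is $\nu/2$-strongly convex and $(G+1)$-smooth. Since $2rd^{-1/8}\le\gamma$, statements (i) and (ii) give the remaining hypotheses of Lemma \ref{lem:min}. They also give $\|v_r\|\le2$ and $\ip{v_r}{x^\circ}\ge y_r^\circ-\gamma\ge7\eps$.
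\end{proof}

Let $f_j^t$ be defined as $f_j$, but with $A_j^t$ in place of $A_j$. Since $\xi(0)=0$, this function depends only on $w_{t,j}$ and on vectors of level less than $t$. On the event of Lemma \ref{lem:valid} its map $a$ is admissible too, by the same Jacobian estimate.

\begin{lem}\label{lem:hide}
Let $1\le t\le r-1$. Then $f_j=f_j^t$ on the open set where $|\ip{g_{t,j}}{x}|<\eta$ and $|\ip{w_{k,j}}{x}|<\eta$ for all $k>t$.
\end{lem}

\begin{proof}
We compare the terms $\phi(a_k)$. For $k<t$ they are the same in both functions. For $k>t$ they vanish in both, because $|a_k|\le2\eta$. For $k=t$ we must compare $\phi(y_t-(1-\psi)y_{t+1})$ with $\phi(y_t)$. If $|y_t|\le3\gamma/4$, both vanish. Otherwise $|\ip{b_{t,j}}{x}|=|y_t-\ip{g_{t,j}}{x}|>\gamma/2$, so $\psi=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rand}]
Fix the random string of the method. Consider the simulated run in which node $j$ is answered by $\nabla f_j^t$ during stage $t$. A query $x$ of node $j$ in stage $t$ of this run is a function of the vectors of level less than $t$ and of $(w_{t,i})_{i\in I_t(j)}$. By \eqref{eq:indep}, it is independent of $g_{t,j}$ and of $w_{k,j}$ for $k>t$.

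Each of these vectors has covariance at most $(m+1)I/d$. The probability that $\|x\|\le3$ and that $x$ violates a given inequality of Lemma \ref{lem:hide} is therefore at most
\[
2\exp\Big(-\frac{\eta^2d}{18(m+1)}\Big)\le2\exp(-d^{0.65}/36).
\]
The mean output $\bar x$ of the simulated run is independent of $v_r$. So the same bound applies to the event that $\|\bar x\|\le3$ and $|\ip{v_r}{\bar x}|\ge\eta$. There are at most $nQr^2+1$ such events, and $n,Q\le e^{\sqrt d}$. With probability at least $0.9$, none of them occurs and the conclusions of Lemma \ref{lem:valid} hold.

In that case all simulated answers are correct. This follows from Lemma \ref{lem:hide} for $\|x\|\le3$ and from Lemma \ref{lem:cap} for $\|x\|>3$. Hence the true run equals the simulated run. If $\|\bar x\|>3$, then $\|\bar x-x^*\|>2$. Otherwise $\|\bar x-x^\circ\|\ge(7\eps-\eta)/2\ge3\eps$, and so $\|\bar x-x^*\|\ge2\eps$. By Fubini's theorem, there is an instance satisfying Assumption \ref{as:f} on which the method fails with probability greater than $1/3$.
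\end{proof}

\section{Proof of Theorem \ref{th:det}}\label{ap:det}

We may assume $Q\le d^2$, since otherwise the first alternative holds. If $n<d^{12}$, then $\ln p\ge\frac1{12}\ln n$, and Theorem \ref{th:rand} gives the second alternative. So let $n\ge d^{12}$. Put
\[
m=\sqrt n,\qquad\tau=\tau(m),\qquad q=\lfloor d/32\rfloor .
\]
By \eqref{eq:tau} and \eqref{eq:sizes}, it is enough to defeat a deterministic method with $Q\le qr/4$ and $T\le\tau r/4$.

\paragraph{Stages.} Order the queries by the number of preceding rounds, then by node, then in their local order. This order respects all dependencies. A stage ends immediately after its $qn$-th query, immediately after its $\tau$-th round, or when the method stops, whichever comes first. The method stops within $Q/q+T/\tau+1\le r-1$ stages. We add empty stages so that there are $r$ in total.

\paragraph{Labels.} At the start of stage $t$ the adversary chooses a unit vector $v_t$. Node $i$ receives the \emph{label}
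\[
w_{t,i}=[v_t]_{(i-1)/n},
\]
where the rounding \eqref{eq:round} now has step $h=\gamma/(24\sqrt d)$. Thus $\|w_{t,i}-v_t\|\le\gamma/24$. The vectors $v_t$ will be orthonormal, so $A_i=[w_{1,i},\dots,w_{r,i}]$ will be a frame. Define
\[
\lambda_i^t(z)=\nabla H[A_i^t](z)-\nabla H[0](z).
\]
This vector is known at stage $t$. By Lemma \ref{lem:cap}, $\|\lambda_i^t(z)\|\le G$, and $\lambda_i^t(z)=0$ for $\|z\|\ge3$.

\paragraph{Answers.} A query of node $i$ at $z$ is answered by $\nabla H[0](z)+e_i(z)$. The table $e_i(z)$ is updated at the start of every stage. Let $S_t(z)$ be the set of nodes that queried $z$ before stage $t$.

If $|S_t(z)|>n/2$, all entries at $z$ are left unchanged. Otherwise write $S=S_t(z)$ and fix an injection $\iota_z$ from $S$ into its complement. This injection does not depend on $v_t$. Leave $e_i(z)$ unchanged for $i\in S$, and for $i\notin S$ set
\begin{equation}\label{eq:table}
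e_i(z)=\lambda_i^t(z)+\lambda^t_{\iota_z^{-1}(i)}(z)-D_t(z),\qquad D_t(z)=\frac1{n-|S|}\sum_{j\in S}e_j(z).
\end{equation}
The middle term is omitted if $i\notin\iota_z(S)$. An entry never changes after it has been used in an answer. After each update at $z$,
\begin{equation}\label{eq:sum}
\sum_ie_i(z)=\sum_i\lambda_i^t(z).
\end{equation}

To choose $v_t$, the adversary examines what would happen for every unit vector $v$. Fix the run before stage $t$, and continue it by the formulas above with $v_t=v$. Let $\pi_z(v)$ be the number of queries at $z$ during stage $t$, divided by $n$. Then $\sum_z\pi_z(v)\le q$. The labels take finitely many values, so only a finite set $Z$ of points is queried in all these trial runs together.

\begin{lem}\label{lem:cont}
If $v,v'$ are unit vectors with $\|v-v'\|<h/n$, then $|\pi_z(v)-\pi_z(v')|\le1/8$ for all $z$.
\end{lem}

\begin{proof}
In each coordinate, the rounding thresholds of the $n$ nodes together form a grid of step $h/n$, and each threshold belongs to one node. So at most $d$ nodes have different labels for $v$ and $v'$.

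The term $D_t(z)$ is determined before stage $t$. By \eqref{eq:table}, the new label of node $j$ enters only the answers to $j$ and to the nodes $\iota_z(j)$, where $z$ is one of the at most $Q$ points that $j$ has already queried. Thus the tables of at most $d(Q+1)$ nodes differ in the two runs.

Continue both runs with these tables for $\tau$ rounds, or until the method stops, ignoring the limit $qn$. At most $d(Q+1)m$ nodes can behave differently. Delete the queries of these nodes from both lists of queries. This removes at most
\[
E=d(Q+1)mQ\le2d^5\sqrt n
\]
entries from each list and leaves a common list, of length $l$ say. In each run, stage $t$ consists of at most $E$ deleted entries and an initial segment of the common list. The length of this segment lies between $\min\{l,qn\}-E$ and $\min\{l,qn\}$. Hence the numbers of queries at $z$ differ by at most $2E$. Finally, $2E/n\le4/d\le1/8$.
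\end{proof}

\begin{lem}\label{lem:bu}
The unit vector $v_t$ can be chosen orthogonal to $v_1,\dots,v_{t-1}$ and such that
\begin{equation}\label{eq:orth}
|\ip{v_t}{z}|\le\gamma/8
\end{equation}
for every $z$ with $\|z\|\le3$ that more than $n/2$ nodes have queried by the end of stage $t$. Moreover, $v_r$ can be chosen orthogonal to the mean output $\bar x$.
\end{lem}

\begin{proof}
We use the Borsuk--Ulam theorem \cite{Matousek}: every continuous odd map from the unit sphere of $\RR^d$ to $\RR^{d-1}$ has a zero. A point $z$ as in the statement satisfies $\pi_z(v_t)\ge1/4$ or $|S_t(z)|\ge n/4$. We build an odd map for each case.

\emph{Points queried often in stage $t$.} For $z\in Z$ let $V_z=\{v:\pi_z(v)\ge1/4\}$. Put
\[
\omega_z(v)=\max\{0,\ h/n-\operatorname{dist}(v,V_z)\},
\]
with $\omega_z=0$ if $V_z$ is empty. This function is continuous and is positive on $V_z$. If $\omega_z(v)>0$, then $\pi_z(v)\ge1/8$ by Lemma \ref{lem:cont}. So for each $v$, at most $8q$ of the numbers $\omega_z(v)$ are nonzero.

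Choose vectors $c_z\in\RR^{16q}$, $z\in Z$, such that any $16q$ or fewer of them are linearly independent. Columns of a Vandermonde matrix will do. Define
\[
\Psi_1(v)=\sum_{z\in Z}\big(\omega_z(v)+\omega_z(-v)\big)\ip{v}{z}\,c_z .
\]
This map is continuous and odd, and at most $16q$ of its terms are nonzero at any $v$. If $\Psi_1(v)=0$, every term vanishes. In particular $\ip{v}{z}=0$ whenever $\pi_z(v)\ge1/4$.

\emph{Points queried often before stage $t$.} Let $O=\{z:\|z\|\le3,\ |S_t(z)|\ge n/4\}$, so that $|O|\le4Q\le4d^2$. These points may span $\RR^d$, so we only ask for approximate orthogonality. By the Johnson--Lindenstrauss lemma \cite{Vershynin} and polarization, there is a linear map $J:\RR^d\to\RR^k$, with $k\le C\gamma^{-4}\ln d$, such that
\[
|\ip{Jz}{Jz'}-\ip{z}{z'}|\le\gamma^2/128\qquad\text{for all }z,z'\in O .
\]
Put $\alpha_z(v)=\operatorname{sign}\ip{v}{z}\cdot\max\{0,|\ip{v}{z}|-\gamma/8\}$. Define $u(v)=\sum_{z\in O}\alpha_z(v)z$ and $\Psi_2(v)=Ju(v)$. This map is also continuous and odd. Let $\Lambda=\sum_z|\alpha_z(v)|$. Then $\|u(v)\|\ge\ip{v}{u(v)}\ge\Lambda\gamma/8$, and so
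\[
\|\Psi_2(v)\|^2\ge\|u(v)\|^2-\Lambda^2\gamma^2/128\ge\Lambda^2\gamma^2/128 .
\]
Thus $\Psi_2(v)=0$ implies $|\ip{v}{z}|\le\gamma/8$ for all $z\in O$.

Now combine $\Psi_1$, $\Psi_2$ and the linear forms $\ip{v}{v_1},\dots,\ip{v}{v_{t-1}}$ into one odd map. For $t=r$ the method has already stopped, and we also include $\ip{v}{\bar x}$. By \eqref{eq:sizes}, the map has at most $16q+k+r\le d-1$ components. Take $v_t$ to be one of its zeros.
\end{proof}

Choose $v_1,\dots,v_r$ in turn by Lemma \ref{lem:bu}. It remains to show that the answers come from an instance satisfying Assumption \ref{as:f}.

\begin{lem}\label{lem:table}
The final table satisfies $\|e_i(z)\|\le4G$ and $\sum_ie_i(z)=\sum_i\lambda_i^r(z)$ for every $z$.
\end{lem}

\begin{proof}
Fix $z$ and omit it from the notation. Suppose that $|S_{t+1}|\le n/2$, and let $S'=S_{t+1}\setminus S_t$. By the definition of $D_t$,
\[
(n-|S_{t+1}|)D_{t+1}=(n-|S_t|)D_t+\sum_{i\in S'}e_i=(n-|S_{t+1}|)D_t+\sum_{i\in S'}(e_i+D_t).
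\]
By \eqref{eq:table}, $\|e_i+D_t\|\le2G$ for $i\in S'$. Hence $\|D_{t+1}-D_t\|\le4G|S'|/n$. Since $D_1=0$, we get $\|D_t\|\le4G|S_t|/n\le2G$ at every update. This gives $\|e_i\|\le4G$.

Let $t$ be the last stage in which the entries at $z$ were updated. If $t=r$ or $\|z\|\ge3$, the second claim follows from \eqref{eq:sum}. Otherwise more than $n/2$ nodes have queried $z$ by the end of stage $t$. Then \eqref{eq:orth} applies in stage $t$ and in all later stages, so
\[
|\ip{w_{k,i}}{z}|\le\gamma/8+3\gamma/24=\gamma/4\qquad\text{for all }k\ge t\text{ and all }i.
\]
Near $z$, the terms $\phi(y_k-y_{k+1})$ with $k\ge t$ therefore vanish for both frames $A_i^t$ and $A_i$. The terms with $k<t$ are the same for both. Hence $\lambda_i^t(z)=\lambda_i^r(z)$, and \eqref{eq:sum} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
Let $Z^*$ be the finite set of points queried in the run. Choose $\varrho>0$ so small that the closed balls of radius $\varrho$ around these points are disjoint. Let $\beta:\RR^d\to[0,1]$ be a $C^\infty$ function that is supported in the unit ball, equals $1$ near $0$ and satisfies $\|\nabla\beta\|\le2$. Define
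\[
f_i(x)=H[A_i](x)+\sum_{z\in Z^*}\ip{e_i(z)-\lambda_i^r(z)}{x-z}\;\beta\Big(\frac{x-z}{\varrho}\Big).
\]
For $z\in Z^*$ we have $\nabla f_i(z)=\nabla H[0](z)+e_i(z)$. So the method performs on this instance exactly the run that we constructed.

By Lemma \ref{lem:table}, the added terms sum to zero over $i$. Thus $f=\frac1n\sum_iH[A_i]$, which is $\nu$-strongly convex and $G$-smooth. The added terms have disjoint supports, and their gradients have norm at most $3\cdot5G$. Hence $\|\nabla f_i-\nabla f\|\le16G=\zeta$.

The $v_t$ are orthonormal and the labels are within $\gamma/24$ of them, so Lemma \ref{lem:min} applies. It gives $\|x^*\|\le1$, which completes Assumption \ref{as:f}, and $\|x^*-x^\circ\|\le\eps$. Finally, $\ip{v_r}{\bar x}=0$, so by \eqref{eq:chain}
\[
\|\bar x-x^*\|\ge\ip{v_r}{x^\circ-\bar x}-\eps=y_r^\circ-\eps\ge7\eps .
\]
The method fails on this instance.
\end{proof}

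\end{document}
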